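# Which Parts of a Model Are Certain Despite Missing Data?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certain model is optimal for every way of filling in missing training values. A user, however, often needs just one coefficient or prediction, which may be certain even when the model is not. We determine the complexity of detecting this. For ridge regression, and for least squares over full-rank repairs, one fit on an arbitrary repair identifies *all* certain coefficients and predictions, provided that every missing cell has at least three possible values. The algorithm is deterministic and takes $O(nd^2+d^3)$ exact arithmetic operations for $n$ examples and $d$ features. With infinite domains, it also finds the unique minimal set of cells whose cleaning always determines a given prediction. Three values are necessary: with binary missing values, checking one regression coefficient is coNP-complete. For the soft-margin linear SVM without bias and with real missing values, checking one coefficient or predicted class is complete for the universal theory of the reals. Both hardness results let $d$ grow.

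**CCS CONCEPTS:** • Information systems → Data cleaning; • Theory of computation → Problems, reductions and completeness.

**KEYWORDS:** missing data, certain models, certain predictions, existential theory of the reals

## 1 INTRODUCTION

Cleaning a training set takes expert time, which is wasted if the result of training does not depend on the cleaned values. Zhen, Chabada, and Termehchy [1] formalized this situation with *certain models*, which minimize the training loss for every repair of the missing data. For linear regression and SVM, one training run decides whether a certain model exists [1, 2].

This test returns a single verdict for the whole model. If one coefficient depends on one missing value, the test fails and says nothing about the other coefficients. Yet many models are trained to estimate one effect or to score one case.

**Table 1: A cloud-seeding experiment with a missing value**

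| Day | Seeding level | Humidity (%) | Rainfall (label) |
|---|---|---|---|
| 1 | 1 | 60 | 5 |
| 2 | −1 | 60 | 1 |
| 3 | 1 | 80 | 9 |
| 4 | −1 | 80 | 3 |
| 5 | 0 | *null* | 4 |

**Example 1.1.** *Regress rainfall in Table 1 on an intercept, seeding level, and humidity. The humidity coefficient is $3/20$ if the missing value is 70 and $7/60$ if it is 80, so no certain model exists. The seeding column is orthogonal to the other two columns in every repair, so its coefficient is always $5/2$. An analyst who wants that coefficient has nothing to clean.*

We ask which parts of a model are certain, and whether they are as easy to find as a certain model. Our contributions are as follows.

- For ridge regression and full-rank least squares with at least three possible values per missing cell, we characterize all certain coefficients and predictions and compute them at the cost of one fit (Section 4.1).
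- For the same models with infinite domains, we compute the unique minimal set of cells to clean for a given prediction (Section 4.2).
- We prove that checking one regression coefficient is coNP-complete when missing values are binary (Section 4.3).
- We prove that checking one coefficient or predicted class of a linear SVM without bias, over real missing values, is $\forall\mathbb R$-complete (Section 5).

In both hard cases, checking the *whole* model takes polynomial time. Proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Supervised Learning

**Training set.** The features form an $n\times d$ matrix $X$ with rows $e_1^T,\dots,e_n^T$, and the labels form a vector $y$. We write $\delta_k$ for the unit vector of index $k$, and $\operatorname{supp}$ for the set of nonzero coordinates of a vector.

**Linear regression.** Training minimizes $\|Xw-y\|^2+\lambda\|w\|^2$ with $\lambda\ge0$. This is least squares for $\lambda=0$ and ridge regression for $\lambda>0$.

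**SVM.** Training minimizes $\frac12\|w\|^2+C\sum_i\max\{0,1-y_iw^Te_i\}$ with $y_i=\pm1$. As in [1, 2], there is no bias term. We fix $C=1$. The unique minimizer is characterized by

$$w=\sum_i\alpha_iy_ie_i,\qquad 0\le\alpha_i\le1,\tag{1}$$

where the multiplier $\alpha_i$ is $0$ if the margin $y_iw^Te_i$ exceeds $1$, and is $1$ if the margin is below $1$.

### 2.2 Missing Values and Repairs

Labels are complete, and $MVX$ is the set of missing cells $(i,j)$ of $X$. Each missing cell has a *domain* of possible values, which is a subset of $\mathbb R$.

**Definition 1.** *A repair $X^r$ replaces each missing cell by a value from its domain. For regression with $\lambda=0$, we also require $X^r$ to have full column rank.*

Every repair then has a unique model $w(X^r)$, which we call a *possible model*. The rank requirement excludes nothing if the complete examples already have rank $d$. We assume that one repair is given. When the rank requirement excludes nothing, any imputation from the domains will do.

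### 2.3 Complexity

In complexity statements, inputs are rational and both $n$ and $d$ may grow. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. Their complements form $\forall\mathbb R$. It is known that $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$; see [15].

## 3 CERTAIN PREDICTIONS

The following definition adapts that of [4] to real-valued outputs.

**Definition 2.** *A query $q\in\mathbb R^d$ has a certain prediction if $q^Tw(X^r)$ is the same for all repairs. Coefficient $j$ is certain if $\delta_j$ has a certain prediction.*

The queries with certain predictions form a linear space, namely the orthogonal complement of the directions of the affine hull of the possible models. A certain model exists exactly when this space is $\mathbb R^d$.

**Definition 3.** *A set of missing cells is sufficient for $q$ if any two repairs that agree on it give the same value of $q^Tw$.*

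A baseline algorithm trains on every repair, of which there are exponentially or infinitely many. For regression over real domains, comparing two repairs drawn independently from a density gives the right answer with probability one, since the prediction is a rational function. That test neither certifies nor explains a positive answer. Another shortcut is to change a few cells at a time, or to compute derivatives at one repair. This shortcut is unsound.

**Example 3.1.** *Take $\lambda=0$, the example $\delta_1$ with label 1, and the examples $x_k\delta_k+\delta_{k+1}$ with label 0 for $k=1,\dots,m$, where each $x_k$ is missing. Then $w_{m+1}=(-1)^mx_1\cdots x_m$. Starting from zero imputation, no change to fewer than $m$ cells affects this coefficient, and all its derivatives of order below $m$ vanish.*

## 4 CERTAIN PREDICTIONS FOR LINEAR REGRESSION

### 4.1 Three or More Possible Values

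Fix any repair $X^0$. In this subsection and the next, $e_i$ denotes a row of $X^0$. Let $w^0$ be its model, $t=y-X^0w^0$ its residual, and $H=(X^0)^TX^0+\lambda I$. Define

$$G=\begin{pmatrix}I&X^0\\ (X^0)^T&-\lambda I\end{pmatrix}^{-1}=\begin{pmatrix}I-X^0H^{-1}(X^0)^T&X^0H^{-1}\\ H^{-1}(X^0)^T&-H^{-1}\end{pmatrix}.\tag{2}$$

This symmetric matrix is indexed by the disjoint union $V$ of the rows and columns of $X$. We use $i$ for a row, $j$ for a column, and $k,l$ for either. The labels and the query give vectors $b=(y,0)$ and $c=(0,q)$, with

$$Gb=(t,w^0),\qquad Gc=(X^0u,-u),\qquad\text{where } u=H^{-1}q.$$

Call $i$ and $j$ the *ends* of a missing cell $(i,j)$. For $S\subseteq V$, let $N(S)$ contain every end of a missing cell whose other end is in $S$.

Intuitively, a missing cell disturbs its row when its column has a nonzero coefficient, and disturbs its column when its row has a nonzero residual. The matrix $G$ spreads each disturbance. This can make further coefficients and residuals nonzero, and so bring further cells into play.

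**Definition 4.** *For $a\in\mathbb R^V$, the reach $S(a)$ is the smallest set $S\subseteq V$ that contains $\operatorname{supp}(Ga)$ and contains $\operatorname{supp}(G\delta_k)$ for every $k\in N(S)$.*

One might expect the reach to overestimate the effect of the missing values, because disturbances could cancel. Our main theorem shows that it is exact, with no genericity assumption on the observed data or on $X^0$.

**Theorem 4.1.** *Suppose that every domain has at least three values, and let $D=N(S(b))$. The affine hull of the possible regression models is*

$$w^0+H^{-1}\operatorname{span}\big(\{e_i:\text{row }i\in D\}\cup\{\delta_j:\text{column }j\in D\}\big).$$

*Equivalently, $q$ has a certain prediction if and only if 1) $e_i^Tu=0$ for every row $i\in D$, and 2) $u_j=0$ for every column $j\in D$. The set $D$ and the hull can be computed deterministically in $O(nd^2+d^3)$ exact arithmetic operations.*

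The algorithm has three steps: 1) fit one repair, 2) compute $D$ by graph search, and 3) check the two conditions for each query of interest. If they hold, the certain prediction is $q^Tw^0$. The first two steps cost as much, asymptotically, as solving the normal equations once. The hull is a single point exactly when $t_i=w_j^0=0$ for every missing cell, which is the certain-model criterion of [1] in this setting.

The result is simplest when $G_{ii}\ne0$ for every incomplete row, that is, when no incomplete example has leverage one. This always holds for $\lambda>0$. *Link* two missing cells if $G$ has a nonzero entry between an end of one and an end of the other.

**Corollary 4.2.** *Suppose that every domain has at least three values and that $G_{ii}\neq0$ for every incomplete row. Then $q$ has a certain prediction if and only if each connected component of missing cells satisfies one of two conditions:*

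1. *$t_i=0$ and $w^0_j=0$ for all its cells $(i,j)$;*
2. *$e_i^Tu=0$ and $u_j=0$ for all its cells $(i,j)$.*

Under these assumptions there are only two reasons to ignore missing data. The first is the one found in [1]: the cells are irrelevant to fitting the labels. The second is its mirror image, with the query in place of the labels, and it is the one at work in Example 1.1. Linked cells must share a reason.

### 4.2 Choosing the Cells to Clean

When a prediction is not certain, a second search, started from the query, locates the cells responsible.

**Theorem 4.3.** *Suppose that every domain is infinite. A set of missing cells is sufficient for the regression query $q$ if and only if it contains every missing cell with one end in $S(b)$ and the other end in $S(c)$. The minimal sufficient set is therefore unique, and it can be computed in $O(nd^2+d^3)$ exact arithmetic operations.*

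A user can clean these cells and complete the repair arbitrarily. The prediction will equal the one learned from the true repair.

### 4.3 Two Possible Values

The proof of Theorem 4.1 uses three values per cell to pin down a quadratic polynomial. With two values, a missing cell can instead act as a switch between two dependencies among features.

**Theorem 4.4.** *For every fixed rational $\lambda\ge0$, deciding whether a given regression coefficient is certain is coNP-complete when all domains are $\{0,1\}$. This holds even if all observed entries and labels are in $\{-1,0,1\}$, each example and each feature has at most one missing value, and the complete examples have rank $d$.*

The whole model remains easy to check over binary domains. Fit one repair and expand the gradient of the loss at that model as a quadratic polynomial in the missing values. After replacing each $x^2$ by $x$, a certain model exists exactly when all coefficients vanish.

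## 5 CERTAIN PREDICTIONS FOR SVM

An SVM differs from regression in that an example has no influence while its margin exceeds one. A complete example can therefore test a linear inequality on the weights. Incomplete examples supply curvature: the possible models for the single example $(1,\textit{null},\textit{null})$ fill a sphere, apart from one point. Together, these two features express systems of quadratic inequalities.

**Theorem 5.1.** *For the SVM of Section 2.1 with all domains equal to $\mathbb R$, the following problems are $\forall\mathbb R$-complete:*

1. *deciding whether a given coefficient is certain;*
2. *deciding whether the predicted class $\operatorname{sign}(q^Tw)$ of a given query is the same for all repairs.*

*This holds even for integer data with at most two missing values per example and one per feature. The first problem remains $\forall\mathbb R$-complete when all domains are $[-1,1]$.*

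Certifying all weights at once takes one training run [1, 2], while certifying one weight is as hard as proving that a system of polynomial inequalities has no real solution. Unless $\mathrm{NP}=\exists\mathbb R$, there is not even a system of polynomial-size, efficiently checkable witnesses that a weight is *uncertain*.

## 6 LESSONS LEARNED

First, the tractability of certain models depends on asking about every coefficient. Asking about fewer coefficients preserves tractability in Theorem 4.1 and destroys it in Theorems 4.4 and 5.1.

Second, knowing more about a missing value need not help. In regression, narrowing the domains creates no new certain prediction as long as three values remain in each. At two values it can, but recognizing this is coNP-hard.

Third, sampling repairs, which [1] suggests for general models, has limits for this question. Unless $\exists\mathbb R\subseteq\mathrm{BPP}$, no polynomial-time randomized method decides certainty of an SVM coefficient with bounded error.

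Our results concern exact equality, as certain models do. In regression, exact equality requires structure such as the balanced design of Example 1.1. We do not address predictions that vary within a tolerance, or rank-deficient repairs for $\lambda=0$, and we report no experiments.

## 7 RELATED WORK

**Certain models and minimal repairs.** The follow-up [2] extends [1] to kernels and to approximate optimality in loss. Minimal repairs [3] are smallest sets whose imputation yields a certain model. That work reports NP-hardness for SVM and linear regression, including hardness of deciding whether an incomplete example is a support vector in some repair. These notions all concern the entire model. Theorem 4.3 concerns individual cells and one query, under the uniqueness convention of Definition 1.

**CPClean.** Karlaš et al. [4] introduced certain predictions and gave polynomial-time algorithms for nearest-neighbor classifiers. Fan and Koutris [5] proved a dichotomy for these classifiers under functional dependencies. Theorem 5.1 settles the corresponding checking problem for linear SVM over real missing values.

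**Zorro and related certificates.** Meyer et al. [6] bound the predictions of linear models under label uncertainty. Zorro [7] also handles uncertain features, by enclosing all possible ridge models in a zonotope. Its ranges are over-approximations. Li [8] studies the worst-case excess loss of a fixed ridge model over completions. Theorem 4.1 gives no ranges, but it identifies exactly which ranges are single points.

**Structure of linear systems.** The augmented matrix in (2) is classical [9]. Using reachability to predict the nonzero entries of a solution is standard for sparse matrices with generic entries [10], and for mixed matrices, in which each free parameter occurs once [11]. Definition 4 follows this idea. Here the observed entries are arbitrary and each missing value occurs twice. Lemma A.1, which shows that the two occurrences cannot cancel, is the new step.

**Hardness techniques.** The graph in Appendix B is a variant of the forbidden-pairs construction of Gabow, Maheshwari, and Osterweil [12], combined with the classical positivity of inverse M-matrices. Appendix C starts from the theorem of Mnëv and Shor [13, 14] and uses an exact-penalty argument. Training neural networks is $\exists\mathbb R$-complete [16]. In our setting every training problem is convex, and the hardness comes from quantifying over repairs.

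## 8 CONCLUSION

A model that is not certain can still have certain coefficients and predictions. For ridge regression and full-rank least squares with at least three values per missing cell, one fit finds all of them. Checking one coefficient is coNP-complete for regression over binary domains and $\forall\mathbb R$-complete for the linear SVM over real domains. We leave logistic regression open.

## A PROOFS FOR SECTIONS 4.1 AND 4.2

For $x\in\mathbb R^{MVX}$, let $X(x)$ be $X^0$ with $x_{ij}$ added to each missing cell $(i,j)$. Put

$$E_{ij}=\delta_i\delta_j^T+\delta_j\delta_i^T,\qquad \Delta(x)=\sum_{(i,j)\in MVX}x_{ij}E_{ij},\qquad K(x)=G^{-1}+\Delta(x).$$

Call $x$ *regular* if $K(x)$ is invertible. Equivalently, $X(x)^TX(x)+\lambda I$ is positive definite. At a regular point, $G(x)=K(x)^{-1}$ is given by (2) with $X(x)$ in place of $X^0$. Its row block is positive semidefinite, since its eigenvalues are $1$ or $\lambda/(\sigma^2+\lambda)$ for singular values $\sigma$ of $X(x)$. Its column block is negative definite. In particular,

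$$G_{ii}(x)\ge0>G_{jj}(x).\tag{3}$$

The prediction is $c^TG(x)b$. The symbol $G$ alone still means $G(0)$, and $\equiv$ denotes equality of rational functions of $x$.

**Lemma A.1 (no cancellation).** *Let $a,a'\in\mathbb R^V$ be arbitrary. Put $z=G(x)a$, $h=G(x)a'$, and $F=(a')^TG(x)a$. For each missing cell $(i,j)$, we have $\partial F/\partial x_{ij}\equiv0$ if and only if $h_iz_j\equiv0$ and $h_jz_i\equiv0$.*

*Proof.* Write $\partial$ for $\partial/\partial x_{ij}$. From $\partial G(x)=-G(x)E_{ij}G(x)$ we obtain

$$\partial F=-(h_iz_j+h_jz_i),$$

$$\tfrac12\partial^2F=G_{ii}(x)h_jz_j+G_{jj}(x)h_iz_i+G_{ij}(x)(h_iz_j+h_jz_i).$$

The first formula gives the "if" direction. Conversely, let $\partial F\equiv0$, so that $\partial^2F\equiv0$ as well. At every regular point,

$$h_jz_i=-h_iz_j,\qquad G_{ii}(x)h_jz_j+G_{jj}(x)h_iz_i=0.$$

Multiply the second equation by $h_iz_i$ and use the first:

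$$-G_{ii}(x)(h_iz_j)^2+G_{jj}(x)(h_iz_i)^2=0.$$

By (3), both terms are nonpositive and $G_{jj}(x)\ne0$, so $h_iz_i=0$. Hence $(h_iz_j)^2=-(h_iz_i)(h_jz_j)=0$, and then $h_jz_i=0$ too. ∎

**Lemma A.2 (reach is exact).** *For $a\in\mathbb R^V$ and $z=G(x)a$, we have $S(a)=\{k:z_k\not\equiv0\}$.*

*Proof.* Let $T$ be the right-hand set. For small $x$,

$$z=\sum_{m\ge0}(-G\Delta(x))^mGa.$$

The matrix $\Delta(x)$ sends vectors supported on $S(a)$ to vectors supported on $N(S(a))$, and $G$ sends those to vectors supported on $S(a)$. Every term is therefore supported on $S(a)$. A rational function that vanishes near $0$ is zero, so $T\subseteq S(a)$.

For the reverse inclusion, we show that $T$ satisfies the conditions of Definition 4. Setting $x=0$ gives $\operatorname{supp}(Ga)\subseteq T$. Now let $k,k'$ be the ends of a missing cell with $k'\in T$, and let $G_{lk}\ne0$. Suppose that $z_l\equiv0$. Lemma A.1 with $a'=\delta_l$ gives $h_kz_{k'}\equiv0$. Rational functions form a field and $z_{k'}\not\equiv0$, so $h_k\equiv0$. This contradicts $h_k(0)=G_{kl}\neq0$. Hence $l\in T$. ∎

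**Lemma A.3 (three values suffice).** *Suppose that every domain has at least three values and that $q^Tw=\kappa$ for all repairs. Then $c^TG(x)b\equiv\kappa$.*

*Proof.* Each variable occurs in two entries of $K(x)$, so

$$P(x)=c^T\operatorname{adj}K(x)\,b-\kappa\det K(x)$$

has degree at most two in each variable. The normal equations are always solvable, so for every real $x$ there is a vector $z$ with $K(x)z=b$. Hence $P(x)=\det K(x)\,(c^Tz-\kappa)$.

It follows that $P$ vanishes at all repairs and at all nonregular points. It therefore vanishes on a grid with three values per coordinate. Interpolating one variable at a time gives $P\equiv0$. ∎

**Proof of Theorem 4.1.** Let $z=G(x)b$, $h=G(x)c$, and $F=c^Tz$. The two conditions say that $Gc$ vanishes on $D$.

Suppose that they hold. Since $G(x)-G=-G\Delta(x)G(x)$,

$$F(x)-F(0)=-(Gc)^T\Delta(x)z.$$

By Lemma A.2, $\Delta(x)z$ is supported on $D$, so $F$ is constant.

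Conversely, suppose that $q$ has a certain prediction. Then $F$ is constant by Lemma A.3. Each $k\in D$ shares a missing cell with some $k'\in S(b)$. Lemma A.1 gives $h_kz_{k'}\equiv0$, and Lemma A.2 gives $z_{k'}\not\equiv0$. Thus $h_k\equiv0$, and in particular $(Gc)_k=0$. Taking orthogonal complements gives the formula for the hull.

It remains to bound the running time. In $O(nd^2+d^3)$ operations, compute $H^{-1}$, $X^0H^{-1}$, and the diagonal of $G$. The search maintains a set $S$ and processes each $k\in N(S)$ once, adding $\operatorname{supp}(G\delta_k)$ to $S$. All required entries are available except the off-diagonal entries $G_{ik}=-e_i^TH^{-1}e_k$ between two rows.

We handle these entries without listing them. When processing a row $k$, test whether $e_k$ lies in the span of the rows processed earlier. This costs $O(d^2)$ using an echelon basis. If it does not, scan all rows $i$ and add those with $G_{ii}\ne0$ and $e_i^TH^{-1}e_k\neq0$.

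Every row added in this way has $G_{ik}\ne0$. Conversely, suppose that $k$ has been processed, $i\neq k$, and $G_{ik}\neq0$. Then $G_{ii}\ne0$, because the row block is positive semidefinite. By linearity, $e_i^TH^{-1}e_{k'}\neq0$ for some row $k'$ that triggered a scan, so $i$ has been added.

There are at most $d$ scans, each of cost $O(nd)$. Extracting a basis for the hull costs $O(nd^2+d^3)$. ∎

**Proof of Corollary 4.2.** Let $S=S(b)$. The diagonal of $G$ is nonzero at every end of a missing cell, so $N(S)\subseteq S$. A cell with one end in $S$ thus has both ends in $S$ and both in $D$. Every cell linked to it then has an end in $S$.

Conversely, when a cell first acquires an end in $S$ during the search, either it violates condition 1 or it is linked to a cell that acquired one earlier. Hence $D$ consists exactly of the ends of the cells in components that violate condition 1. Theorem 4.1 requires condition 2 on precisely these components. ∎

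**Proof of Theorem 4.3.** By Lemmas A.1 and A.2, the listed cells are exactly those with $\partial F/\partial x_{ij}\not\equiv0$, where $F=c^TG(x)b$.

Fix the listed cells at their values in some repair. Then $F$ restricts to a well-defined rational function of the other cells, and all its partial derivatives vanish. It is constant, so the listed cells are sufficient.

Now take a listed cell, and let $x'$ equal $x$ except for a fresh variable in that cell. The polynomial

$$\big(\det K(x)\det K(x')\big)^2\,\big(F(x)-F(x')\big)$$

is nonzero, so it is nonzero somewhere on any product of infinite sets. This gives two repairs that differ only in that cell and have different predictions. Every sufficient set must therefore contain the cell. Finally, the search above computes $S(c)$ within the same time bound as $S(b)$. ∎

## B PROOF OF THEOREM 4.4

Two repairs with different coefficients witness a negative answer, so the problem is in coNP. For hardness, take a CNF formula with at least one clause and no empty clause. By adding clauses $v\vee\neg v$, we may assume that each variable occurs with both signs.

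**A graph with switches.** Connect a start node $s$ to a final node $f$ by placing the following blocks in series.

- Each variable gives two parallel paths, one for each of its literals. The path of a literal has one edge $A_o$ for every occurrence $o$ of that literal.
- Each clause gives parallel edges $B_o$, one for every occurrence $o$ in the clause.

A binary vector $x$ selects $A_o$ when $x_o=0$ and $B_o$ when $x_o=1$. The vector $x=0$ does not connect $s$ to $f$. We claim that some $x$ connects them if and only if the formula is satisfiable.

Given a satisfying assignment, set $x_o=1$ exactly for the true occurrences. The path of each false literal is then selected, as is an edge of each clause.

Conversely, suppose that $s$ and $f$ are connected. For each variable, choose a fully selected path and make its literal false. Each clause has an occurrence with $x_o=1$. Its edge $A_o$ is not on a chosen path, so its literal is true.

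**The training set.** There is one feature per node and one per occurrence. Let $a_o$ and $b_o$ be the indicator vectors of the endpoints of $A_o$ and $B_o$. Create the following examples.

1. For each occurrence $o$, add $\delta_o-a_o$ and $x_o\delta_o+a_o-b_o$, where $x_o$ is missing.
2. For each node $k$, add $\delta_k$.
3. For each unordered pair of distinct nodes $k,l$, let $\gamma$ be the inner product of their columns after step 2. Add $|\gamma|$ copies of $\delta_k-\operatorname{sign}(\gamma)\delta_l$.

The example $\delta_s$ has label 1 and all others have label 0. Node columns are complete, and $|\gamma|$ is at most twice the number of occurrences, so the construction takes polynomial time. The complete examples $\delta_k$ and $\delta_o-a_o$ have rank $d$. The other restrictions in the theorem are immediate.

**The coefficient.** For a repair $X^r$, let $M=(X^r)^TX^r+\lambda I$. Since $(X^r)^Ty=\delta_s$, we have $w_f=(M^{-1})_{fs}$.

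Step 3 makes distinct node columns orthogonal, and distinct occurrence columns have disjoint supports. The inner products of column $o$ with the node columns form the vector $-(1-x_o)a_o-x_ob_o$. So the only nonzero off-diagonal entries of $M$ equal $-1$, and they join each $o$ to the endpoints of its selected edge.

The matrix $M$ is positive definite. For $\theta$ above its largest eigenvalue, $I-M/\theta$ is entrywise nonnegative, and

$$M^{-1}=\theta^{-1}\sum_{m\ge0}(I-M/\theta)^m.$$

Hence $w_f>0$ if the selected edges connect $s$ to $f$, and $w_f=0$ otherwise. Coefficient $f$ is certain exactly when the formula is unsatisfiable. ∎

## C PROOF OF THEOREM 5.1

We use the following theorem of Mnëv and Shor [13, 14]; see [15] for an exposition. *Given a list of index triples $(i,j,l)$, it is $\exists\mathbb R$-complete to decide whether there are points $p_1,\dots,p_m\in\mathbb R^2$ with $\det(p_j-p_i,\,p_l-p_i)>0$ for every listed triple.* This problem contains the realizability problem for simple order types.

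Define the punctured sphere

$$\Sigma=\left\{\frac{(1,\xi)}{1+\|\xi\|^2}:\xi\in\mathbb R^2\right\}=\{(\rho,v)\in\mathbb R\times\mathbb R^2:\rho>0,\ \|v\|^2=\rho-\rho^2\}.$$

On $\Sigma$ we have $\xi=v/\rho$ and $\|v\|\le1/2$. Each $v$ with $\|v\|<1/4$ lifts to a point of $\Sigma$ with $\rho=\frac12+\sqrt{\frac14-\|v\|^2}>\frac34$. Call such a point *small*. It has $\xi\in[-1,1]^2$.

**Lemma C.1.** *From a nonempty list of triples, one can construct in polynomial time integer affine functions $\ell_1,\dots,\ell_L$ on $(\mathbb R^3)^N$ with two properties. If the list is realizable, they are all positive at some tuple of small points. If it is not, they are never all positive at a point of $\Sigma^N$.*

*Proof.* Let $J(v_1,v_2)=(v_2,-v_1)$. For a triple $(i,j,l)$, put $f^\pm=(p_j-p_i)\pm J(p_l-p_i)$. Then

$$\|f^+\|^2-\|f^-\|^2=4\det(p_j-p_i,\,p_l-p_i).$$

Represent each $p_i$ by the $v$-part of its own copy of $\Sigma$. Let $\varepsilon$ be the first $v$-coordinate of another copy. For each triple, take two more copies $(\rho^\pm,v^\pm)$ and require

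$$\|v^\pm-f^\pm\|_\infty<\varepsilon,\qquad 4\rho^+>3,\qquad\rho^--\rho^+>12\varepsilon.$$

These are strict linear inequalities with integer coefficients.

Suppose that they all hold. Then $0<\varepsilon\le1/2$, and

$$\|v^+\|^2-\|v^-\|^2=(\rho^--\rho^+)(\rho^++\rho^--1)>6\varepsilon.$$

Replacing a coordinate of $v^\pm$ by that of $f^\pm$ changes its square by less than $\varepsilon(1+\varepsilon)\le3\varepsilon/2$. There are four coordinates, so $\|f^+\|^2>\|f^-\|^2$. Thus the points $p_i$ realize the list.

Conversely, scale a realization so that all $p_i$ and $f^\pm$ have norm below $1/4$. Put $v^\pm=f^\pm$ and lift everything to small points. Then $\rho^->\rho^+>3/4$ for each triple, and any sufficiently small $\varepsilon>0$ completes the solution. ∎

**Membership.** By (1), a polynomial-size existential sentence can state that two repairs have models with different coefficients or different predicted classes. Both problems are therefore in $\forall\mathbb R$.

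For hardness, we build a training set from the functions in Lemma C.1. All labels are $+1$. Both classes can be made present by negating any example together with its label, which does not change the loss. Unspecified entries are zero.

**Base examples.** Take one example with entry 1 in its own feature, whose weight we call $a_0$. Take $N+1$ examples $(1,\textit{null},\textit{null})$, each on its own three features. Let $a$ be the vector of all these weights. We regard the $\ell_k$ as functions of the first $N$ triples of weights, and we let $g$ be the first $v$-coordinate of the last triple.

For a given repair, let $\Phi(a)$ be the SVM objective of the base examples and $a^*$ its minimizer. By (1), an isolated example $e$ with $\|e\|\ge1$ has model $e/\|e\|^2$. As the repair varies over real values, $a^*$ therefore ranges over $\{1\}\times\Sigma^{N+1}$. Write $g^*$ for the value of $g$ at $a^*$.

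**Test examples.** For each $k\le L$, choose an integer vector $m_k$ such that

$$m_k^Ta=1+\ell_k(a)-g\quad\text{whenever }a_0=1.$$

Add a complete example with margin $m_k^Ta+u_k$, where $u_k$ is the weight of a new feature. Put $U=\sum_ku_k$, and let $R$ be an integer of polynomial bit length with $R\ge\max_k\|m_k\|$.

**Detector.** Add a last complete example with margin

$$a_0-g+(R+1)^2U+\tau,$$

where $\tau$ is the weight of another new feature. We show that $\tau$ is certain exactly when the list is not realizable.

Fix a repair. From now on, let $(a,u)$ be the optimum *without* the detector, and let $\mu=a_0-g+(R+1)^2U$ at that optimum. By (1), the weight $\tau$ in the full problem equals the detector's multiplier, so $\tau\ge0$. Moreover,

$$\tau=0\iff\mu\ge1.\tag{4}$$

Indeed, if $\mu\ge1$, then $(a,u,0)$ satisfies (1) for the full problem. Conversely, if $\tau=0$, the detector's multiplier is zero. The other weights then satisfy (1) without the detector, so they equal $(a,u)$, and the zero multiplier forces the margin $\mu$ to be at least one.

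**Realizable lists.** Choose small points at which all $\ell_k$ are positive, and choose the last point small with $0\le g^*\le\min_k\ell_k(a^*)$. Every test example has margin at least one at $(a^*,0)$. Thus $(a,u)=(a^*,0)$ and $\mu=1-g^*$.

By (4), the choice $g^*=0$ gives $\tau=0$, while a small positive $g^*$ gives $\tau>0$. So $\tau$ is not certain. Both repairs use only values in $[-1,1]$.

**Unrealizable lists.** Take any real repair. By (1), $u_k\in[0,1]$ is the multiplier of test example $k$, and $\sum_ku_km_k$ is a subgradient of $\Phi$ at $a$. The function $\Phi$ is 1-strongly convex with minimizer $a^*$, so

$$\|a-a^*\|^2\le\Big(\sum_ku_km_k\Big)^T(a-a^*).$$

It follows that

$$\|a-a^*\|\le RU.\tag{5}$$

By Lemma C.1, some $k$ has $\ell_k(a^*)\le0$, so $g^*\le1-m_k^Ta^*$. If $u_k<1$, test example $k$ has margin at least one, and (5) gives

$$g^*\le u_k+m_k^T(a-a^*)\le(1+R^2)U.$$

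If $u_k=1$, the same bound on $g^*$ holds because $g^*\le1/2\le U$. Using (5) again,

$$\mu\ge(1-RU)-(g^*+RU)+(R+1)^2U=1-g^*+(1+R^2)U\ge1.$$

By (4), $\tau=0$ for every repair. This proves hardness of the first problem, for domains $\mathbb R$ and for domains $[-1,1]$.

**Predicted classes.** For real domains, add one more example $(1,\textit{null},\textit{null})$ on three new features. Its first weight $\rho'$ takes every value in $(0,1]$, independently of the rest of the model. Choose $q$ so that $q^Tw=\tau-\rho'$.

If the list is not realizable, this score is negative for every repair. If it is realizable, the score is negative for some repairs and positive for others. The second problem is therefore $\forall\mathbb R$-hard as well. ∎
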